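# Tucker Form of Deep Recurrent Networks: Separation Rank and Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

The Start-End separation rank measures how strongly a recurrent network couples the two halves of its input. Levine, Sharir, Ziv and Shashua bounded it from below for recurrent arithmetic circuits of depth two, and conjectured a bound for every depth. We settle their conjecture by writing the network in Tucker form. The conjecture is true for all sizes when the input encoding is dense, and false at every depth $L\ge3$ for one-hot encodings. We also determine the rank on long sequences, including its leading constant. For width $R$ and length $2n$ it grows like $n^{(R-1)L(L-1)/2}$, for almost all weights and every encoding of dimension at least two. This exponent is quadratic in the depth, whereas the conjectured one is linear.

## 1 Introduction

Recurrent networks are a standard model for sequential data. Stacking recurrent layers improves their performance [5], and experiments suggest that deeper networks capture longer time scales [7].

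Tensor decompositions can turn such observations into theorems. Cohen et al. [2] separated deep from shallow convolutional networks through the hierarchical and CP formats. Khrulkov et al. [8] treated one recurrent layer through the tensor train format. Liu, Pan and Ng [11] introduced the Tucker network and computed its matricization ranks from its core.

For stacked recurrent layers, Levine et al. [10] introduced the Start-End separation rank. They found it at depth one, bounded it from below at depth two, and left a conjectured bound for general depth as an open problem. The depth-two bound was later applied to quantum entanglement [9]. Lizaire et al. [12] recently proved a strict depth hierarchy by comparing polynomial degrees. We know of no earlier proof or disproof of the conjecture for $L\ge 3$, and of no matching bounds even for $L=2$.

Our starting point is that a deep recurrent circuit, cut in the middle of its input, is a Tucker network with one mode per layer. As in [11], its rank can then be read from the core. We show that the upper bound given by the core size is asymptotically attained. A second Tucker form, with one mode per time step, refutes the conjecture for one-hot encodings and proves it for dense ones.

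Section 2 fixes notation and states the conjecture. Section 3 gives the results, Section 4 compares them with the conjectured values, and Section 5 concludes. The proofs are in the appendix.

## 2 Tensor Decomposition

We write $[k]=\{1,\dots,k\}$, $\circ$ for the tensor product and $\odot$ for the entrywise product. The all-ones vector is $\mathbf 1$, and $\mathbf e_j$ is a standard basis vector. The vector $\mathbf v_D(\mathbf h)$ lists the monomials of degree $D$ in $\mathbf h$. We put
$$m_d(k)=\binom{k+d}{d},\qquad\text{so that}\qquad \sum_{k'=0}^{k}m_d(k')=m_{d+1}(k),\qquad m_d(k)\le (k+1)^d .$$
For a tensor $\mathcal A$ of order $T=2n$, the matricization $[\mathcal A]$ has the first $n$ modes as rows and the last $n$ as columns.

**Tucker decomposition.** Let $\mathcal A=\mathcal G\times_1\mathbf U^{(1)}\cdots\times_T\mathbf U^{(T)}$. Then $[\mathcal A]$ is $[\mathcal G]$ multiplied on each side by a Kronecker product of factors. Hence $\operatorname{rank}[\mathcal A]\le\operatorname{rank}[\mathcal G]$, with equality when the factors have full column rank [11, Lemmas 2 and 3]; see also [6].

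**Separation rank.** For a function $y(x^1,\dots,x^T)$, $\operatorname{sep}(y)$ is the least number of products $g(x^1,\dots,x^n)\,g'(x^{n+1},\dots,x^T)$ with sum $y$. We call the two halves Start and End. Thus $\operatorname{sep}(y)$ is the rank of the possibly infinite Start-by-End matrix of values of $y$. If $y=\sum\mathcal G_{j_1\dots j_T}\prod_t\psi^{(t)}_{j_t}(x^t)$ and each family $(\psi^{(t)}_j)_j$ is linearly independent, the same argument gives $\operatorname{sep}(y)=\operatorname{rank}[\mathcal G]$; compare [3].

**Generic rank.** Suppose that the entries of a matrix are polynomials in $\theta$, and that its rank is at least $k$ at one complex $\theta$. Then some minor of size $k$ is a nonzero polynomial, so the rank is at least $k$ for almost every real $\theta$ [1].

### 2.1 Recurrent Networks

An *encoding* is a map $f:\mathcal X\to\mathbb R^M$ with linearly independent coordinate functions. A recurrent arithmetic circuit [10] of depth $L$ and width $R$ computes
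$$\mathbf h^{t,0}=f(x^t),\qquad \mathbf h^{t,l}=(W^l\mathbf h^{t-1,l})\odot(V^l\mathbf h^{t,l-1}),\qquad y=\mathbf w^\top\mathbf h^{T,L}, \tag{1}$$
where $\mathbf h^{t,l}\in\mathbb R^R$ for $l\in[L]$. Hidden coordinates are indexed by $0,\dots,R-1$. The parameter $\theta$ consists of all $W^l$, $V^l$, $\mathbf h^{0,l}$ and $\mathbf w$. Put
$$r=\min\{M,R\},\qquad D_l=\binom{n+L-l-1}{L-l}\quad(l\in[L]).$$
In this notation the open problem reads as follows.

**Conjecture** ([10, Section 4.2]). For every $L$ and almost every $\theta$,
$$\operatorname{sep}(y)\ \ge\ \min\left\{\binom{D_1+r-1}{r-1},\ M^n\right\}. \tag{2}$$

The cases $L=1,2$ are proved in [10].

The *one-hot* encoding sends the $M$ letters of an alphabet to the standard basis of $\mathbb R^M$. We call an encoding *dense* if no nonzero homogeneous polynomial vanishes on $f(\mathcal X)$. This holds, for example, if $f(\mathcal X)$ has an interior point.

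For any encoding we can fix inputs $x^{(0)},\dots,x^{(M-1)}$ with linearly independent images. We treat them as letters $0,\dots,M-1$. The vectors $\mathbf a_\sigma=V^1f(x^{(\sigma)})$ can then be prescribed freely. The values of $y$ on words form the grid tensor $\mathcal A$ of [10]. It satisfies $\operatorname{sep}(y)\ge\operatorname{rank}[\mathcal A]$, with equality for the one-hot encoding.

## 3 Tucker Form of a Recurrent Network

Each step of (1) is bilinear, so degrees are numbers of monotone lattice paths in the $(t,l)$ grid. Counting paths from $(t,1)$ to $(T,L)$ shows that
$$y\text{ is homogeneous of degree }m_{L-1}(T-t)\text{ in }V^1f(x^t). \tag{3}$$
There are $D_l$ paths from $(n+1,l)$ to $(T,L)$. So for fixed End inputs, $y$ is a polynomial in the states at time $n$, homogeneous of degree $D_l$ in $\mathbf h^{n,l}$:
$$y=\big\langle\,\mathcal G(x^{n+1},\dots,x^T),\ \mathbf v_{D_1}(\mathbf h^{n,1})\circ\cdots\circ\mathbf v_{D_L}(\mathbf h^{n,L})\,\big\rangle. \tag{4}$$
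This is the score function of a Tucker network [11] with $L$ modes. The Start determines the factors and the End determines the core. The number of core entries is
$$B=\prod_{l=1}^L\binom{D_l+R-1}{R-1},$$
and therefore $\operatorname{sep}(y)\le B$ for every $\theta$. Our main theorem says that almost all of the core is used.

**Theorem 1.** *Let $R,L\ge2$. There is a constant $\kappa=\kappa(R,L)$ such that, for every encoding with $M\ge2$, every $n$ and almost every $\theta$,*
$$\big(1-\kappa\, n^{-1/(L-1)}\big)B\ \le\ \operatorname{sep}(y)\ \le\ B .$$
*In particular, as $n\to\infty$,*
$$\operatorname{sep}(y)\sim\frac{R\; n^{(R-1)L(L-1)/2}}{\big((R-1)!\big)^{L-1}\big(1!\,2!\cdots(L-1)!\big)^{R-1}} .$$

The proof is in Appendix A.1. The answer does not depend on $M$, so a binary alphabet already achieves it.

Theorem 1 also limits the exchange of depth for width. If a circuit of fixed width $R'$ and depth $L'$ reproduces a generic circuit (1) for arbitrarily large $n$, then
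$$(R'-1)L'(L'-1)\ \ge\ (R-1)L(L-1).$$
A one-layer recurrent circuit, or a shallow CP network, needs width at least $(1-o(1))B$.

### 3.1 Connection with the Conjecture

Since $D_L=1$, we have $B\ge R\binom{D_1+R-1}{R-1}$ for $L\ge2$. Theorem 1 therefore proves (2) for every encoding once $n\ge n_0(R,L)$. For shorter sequences the encoding matters.

Consider the one-hot encoding with $L=3$, $T=4$, $R=5$ and $M=6$. Here $D_1=3$, and (2) predicts rank at least $\min\{35,36\}=35$. By (3), however, $y$ is linear in $V^1f(x^4)\in\mathbb R^5$. Thus $\mathcal A$ has a Tucker core of size $6\times6\times6\times5$, and $\operatorname{sep}(y)\le30$. The next theorem shows that this obstruction is general, and that it gives the exact rank at large depth.

**Theorem 2.** *Let $M,R\ge2$.*

1. *For the one-hot encoding, $\operatorname{sep}(y)\le rM^{n-1}$ for every $\theta$. For every $L\ge3$ and $n\ge2$, inequality (2) fails for suitable $M$ and $R$, by an arbitrarily large factor.*
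2. *For every encoding and $L\ge L_0(M,R,n)$, $\operatorname{sep}(y)\ge rM^{n-1}$ for almost every $\theta$.*

**Theorem 3.** *For a dense encoding, every $L\ge2$, all $M,R,n$ and almost every $\theta$,*
$$\operatorname{sep}(y)\ge\binom{D_1+r-1}{r-1}.$$
*In particular (2) holds.*

These theorems are proved in Appendices A.2 and A.3.

## 4 Comparison Results

The table lists the exponent of $n$ in the conjectured bound and in the true rank. The entries are evaluations of the two formulas.

| $M$ | $R$ | $L$ | Conjectured: $(r-1)(L-1)$ | True: $(R-1)L(L-1)/2$ |
|---|---|---|---|---|
| 2 | 8 | 2 | 1 | 7 |
| 2 | 2 | 3 | 2 | 3 |
| 2 | 2 | 6 | 5 | 15 |
| 8 | 8 | 4 | 21 | 42 |
| 2 | 8 | 4 | 3 | 42 |

The first row improves the proved depth-two bound of [10]. The difference has two sources. The conjecture counts only the first mode of the core in (4), and within that mode it counts only $r$ of the $R$ coordinates.

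## 5 Conclusion

We determined the generic Start-End separation rank of deep recurrent arithmetic circuits asymptotically in the sequence length. For one-hot encodings we also found it exactly at large depth.

The conjecture of [10] is false as stated. It is true for dense encodings, for long sequences, and for $M\le R$ at large depth. We have not classified the remaining sizes at which (2) holds for a non-dense encoding, and we have not optimized $\kappa$ or $L_0$.

## References

1. R. Caron and T. Traynor. The zero set of a polynomial. WSMR Report 05-02, 2005.
2. N. Cohen, O. Sharir and A. Shashua. On the expressive power of deep learning: a tensor analysis. COLT, 2016.
3. N. Cohen and A. Shashua. Inductive bias of deep convolutional networks through pooling geometry. ICLR, 2017.
4. R. L. Graham. Complete sequences of polynomial values. *Duke Math. J.* 31, 1964.
5. A. Graves, A. Mohamed and G. Hinton. Speech recognition with deep recurrent neural networks. ICASSP, 2013.
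6. W. Hackbusch. *Tensor Spaces and Numerical Tensor Calculus.* Springer, 2012.
7. M. Hermans and B. Schrauwen. Training and analysing deep recurrent neural networks. NIPS, 2013.
8. V. Khrulkov, A. Novikov and I. Oseledets. Expressive power of recurrent neural networks. ICLR, 2018.
9. Y. Levine, O. Sharir, N. Cohen and A. Shashua. Quantum entanglement in deep learning architectures. *Phys. Rev. Lett.* 122, 065301, 2019.
10. Y. Levine, O. Sharir, A. Ziv and A. Shashua. On the long-term memory of deep recurrent networks. arXiv:1710.09431.
11. Y. Liu, J. Pan and M. Ng. Tucker decomposition network: expressive power and comparison. arXiv:1905.09635.
12. M. Lizaire, M. Rizvi-Martel, É. Dupuis and G. Rabusseau. On the role of depth in the expressivity of RNNs. AISTATS, 2026. arXiv:2604.02201.
13. E. M. Wright. An easier Waring's problem. *J. London Math. Soc.* 9, 1934.

## Appendix A. Proofs

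### A.1 Proof of Theorem 1

All constants in this subsection depend only on $R$ and $L$. We may assume that $n$ is large, since enlarging $\kappa$ covers the other cases. Put $J=L(R-1)$.

We use only the letters $0$ and $1$. By (4), the corresponding submatrix of $[\mathcal A]$ is a product $\mathbf U\Gamma$. The rows of the $2^n\times B$ matrix $\mathbf U$ are the products of factors given by the Start words. The columns of the $B\times 2^n$ matrix $\Gamma$ are the cores given by the End words. We prove one lemma about $\mathbf U$ and then four that lead to a bound on $\operatorname{rank}\Gamma$.

**Lemma 1.** *If $2^{\lfloor n/J\rfloor}>D_1+\dots+D_L$, then $\mathbf U$ has full column rank for almost every $\theta$.*

*Proof.* Let $\rho_{l,i}$, for $l\in[L]$ and $i\in[R-1]$, be the $J$ distinct complex roots of $\rho^J=2$. Choose
$$W^l\mathbf 1=\mathbf 1,\quad W^l\mathbf e_i=\rho_{l,i}\mathbf e_i,\quad V^l=I\ (l\ge2),\quad \mathbf h^{0,l}=\mathbf 1,\quad \mathbf a_\sigma=\mathbf 1+\varepsilon\sigma\sum_{i\ge1}\mathbf e_i .$$
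On a Start word $s$ we have $\mathbf h^{t,l}=\mathbf 1+\varepsilon\sum_{i\ge1}\xi^t_{l,i}\mathbf e_i$, where $\xi^t_{l,i}$ is a polynomial in $\varepsilon$. At $\varepsilon=0$,
$$\xi^t_{l,i}=\rho_{l,i}\,\xi^{t-1}_{l,i}+\xi^t_{l-1,i},\qquad \xi^t_{0,i}=s_t .$$
This is a linear system $\xi^t=A\xi^{t-1}+s_t\mathbf b$ on $\mathbb C^J$, with $\xi^0=0$. The matrix $A$ is triangular with the distinct eigenvalues $\rho_{l,i}$, so $A^J=2I$.

Coordinate $(l,i)$ of $\sum_kA^k\mathbf b\,z^k$ equals $\prod_{l'\le l}(1-\rho_{l',i}z)^{-1}$. If these $J$ functions are listed by increasing $l$, each has a pole that the earlier ones lack. They are thus linearly independent, and the vectors $A^k\mathbf b$ span $\mathbb C^J$. Since $A^J=2I$, the vectors $\mathbf b,\dots,A^{J-1}\mathbf b$ form a basis.

In this basis, binary expansion shows that the points $\xi^n=\sum_ks_{n-k}A^k\mathbf b$ include the grid $\{0,\dots,2^{\lfloor n/J\rfloor}-1\}^J$. No nonzero polynomial of degree at most $\sum_lD_l$ vanishes on this grid.

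Now take the $B$ monomials in $\xi$ that have degree at most $D_l$ in layer $l$ for each $l$. Their evaluation matrix has full column rank at $\varepsilon=0$, and hence at some $\varepsilon\neq0$. For that $\varepsilon$, the substitution $\mathbf h=\mathbf 1+\varepsilon\sum_{i\ge1}\xi_i\mathbf e_i$ is an isomorphism from forms of degree $D$ to polynomials of degree at most $D$. So $\mathbf U$ has rank $B$ at one complex $\theta$. ∎

To bound $\operatorname{rank}\Gamma$ we count leading monomials, which are described by the following *counter system*. Layer $l\in[L]$ has an offset $p^l\in\mathbb Z_R$ and integer heights $c^l_0,\dots,c^l_{R-1}$, with indices read modulo $R$. Its *leader* $\lambda^l\in\{0,\dots,R-1\}$ is the smallest index of maximal height. Its *position* is $o^l=p^l+\lambda^l\in\mathbb Z_R$. Initially $p^l=0$ and $c^l=\mu\mathbf e_0$, where the integer $\mu\ge0$ is fixed later.

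On reading a letter $\sigma\in\{0,1\}$, put $o^0=\sigma$ and do the following for $l=1,\dots,L$ in order:

- add $o^{l-1}$ to $p^l$;
- add $1$ to the height of the index $-p^l$, which we say is *served*;
- update $\lambda^l$ and $o^l$.

A subscript $t$ denotes the value after $t$ letters. For $u\in\{0,1\}^n$ define $\alpha(u)=(\alpha^1,\dots,\alpha^L)$ by
$$\alpha^l=\sum_{t=1}^nm_{L-1-l}(n-t)\,\mathbf e_{\lambda^l_t}\quad(l<L),\qquad \alpha^L=\mathbf e_{\lambda^L_n}. \tag{5}$$
The entries of $\alpha^l$ sum to $D_l$.

**Lemma 2.** *For almost every $\theta$, $\operatorname{rank}\Gamma$ is at least the number of distinct values of $\alpha(u)$.*

*Proof.* Let $F$ be the Fourier matrix of $\mathbb Z_R$, so that $F(\mathbf g*\mathbf g')=F\mathbf g\odot F\mathbf g'$ for cyclic convolution. With $\Omega_l=\operatorname{diag}(\omega_l,1,\dots,1)$, choose
$$W^l=F\Omega_lF^{-1},\quad V^{l}=W^{l-1}\ (l\ge2),\quad \mathbf a_\sigma=F\mathbf e_\sigma,\quad \mathbf w^\top=\mathbf 1^\top\Omega_LF^{-1}.$$
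For an End word $u$, put $\mathbf g^{t,l}=\Omega_lF^{-1}\mathbf h^{n+t,l}$ and $\mathbf g^{t,0}=\mathbf e_{u_t}$. Then
$$\mathbf g^{t,l}=\Omega_l(\mathbf g^{t-1,l}*\mathbf g^{t,l-1}),\qquad y=\mathbf 1^\top\mathbf g^{n,L}.$$
Introduce variables $\xi_{l,j}$ by $g^{0,l}_j=\omega_l^{c^l_{0,j}}\xi_{l,j}$. Order monomials lexicographically with
$$\omega_1>\xi_{1,0}>\dots>\xi_{1,R-1}>\omega_2>\xi_{2,0}>\cdots .$$
We claim that entry $p^l_t+j$ of $\mathbf g^{t,l}$ has leading monomial
$$\omega_l^{c^l_{t,j}}\,\xi_{l,j}\prod_{t'=1}^t\Lambda_{t',l-1}. \tag{6}$$
Here $\Lambda_{t,0}=1$, and $\Lambda_{t,l}$ is (6) with $j=\lambda^l_t$. It is the largest of the $R$ monomials (6), and it belongs to entry $o^l_t$.

The claim holds for $t=0$. For the induction step, entry $a$ of the convolution is $\sum_ig^{t-1,l}_{a-i}\,g^{t,l-1}_i$. The leading monomials of the first factors agree in all variables of layers below $l$. Those of the nonzero second factors are distinct and involve only layers below $l$. Hence the term $i=o^{l-1}_t$ alone supplies the leading monomial, which shifts the offset by $o^{l-1}_t$. Multiplication by $\Omega_l$ then raises the height of the index $-p^l_t$. This proves the claim.

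The leading monomial of $y$ is thus $\Lambda_{n,L}$. Expanding (6) repeatedly and using $\sum_{k'\le k}m_d(k')=m_{d+1}(k)$ shows that its exponent in $\xi$ is $\alpha(u)$.

Polynomials whose leading monomials have distinct $\xi$-exponents are linearly independent over $\mathbb C[\omega]$. They therefore remain independent for some nonzero complex values of the $\omega_l$. For these values the change of variables between $\mathbf h^{n,l}$ and $\xi_l$ is invertible, so the corresponding columns of $\Gamma$ are independent. ∎

We next show how to steer the counter system. While no leader changes, the position vector $o\in\mathbb Z_R^L$ moves along the edges
$$o\longrightarrow S(o+\sigma\mathbf e_1),\qquad\sigma\in\{0,1\},\qquad (So)^l=o^1+\dots+o^l .$$
The *gaps* are the $J$ integers $c^l_{\lambda^l}-c^l_{\lambda^l-a}$, for $l\in[L]$ and $a\in\mathbb Z_R\setminus\{0\}$. A step ending with $o^l=a$ serves the index $\lambda^l-a$.

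Define the *drift* of a walk as the vector in $\mathbb Z^J$ whose entry $(l,a)$ is the number of steps ending with $o^l=0$, minus the number ending with $o^l=a$. If no leader changes, the walk adds its drift to the gaps.

**Lemma 3.** *This directed graph is strongly connected and has an Euler tour, whose drift is zero. The drifts of closed walks at the origin form a group $H$ that contains $N\mathbb Z^J$ for some $N\ge1$.*

*Proof.* Both letters act as permutations. The group they generate contains $S$ and translation by $\mathbf e_1$. It therefore contains translation by $(I-S^{-1})^k\mathbf e_1=\mathbf e_{k+1}$ for each $k<L$, and is transitive. Since the group is finite, the graph is strongly connected. All in-degrees and out-degrees equal two, so an Euler tour exists. It enters every vertex twice, so its drift is zero.

The set $H$ is closed under addition. Given a closed walk, take $q$ copies of every edge, with $q$ larger than its length, and delete the edges of the walk. The remaining graph is balanced and strongly connected, and its Euler tour has the opposite drift. So $H$ is a group. It also contains the drift of a closed walk at any other vertex: insert that walk into a round trip from the origin, and subtract the drift of the round trip.

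Now let $q$ be the order of $S$. Reading $q$ zeros from the vertex $a\mathbf e_l$ gives a closed walk on which the first $l$ coordinates stay equal to $(0,\dots,0,a)$. For $a\ne0$, subtract its drift from that of $q$ zeros read at the origin. The difference vanishes in layers below $l$ and equals $q(\mathbf 1+\mathbf e_a)\in\mathbb Z^{R-1}$ in layer $l$. These $J$ differences are linearly independent, so $H$ has finite index in $\mathbb Z^J$. ∎

We describe leaders by the remaining time $k=n-t$. A *schedule* prescribes $\lambda^l(k)$ for all $l$ and $0\le k\le n$, with $\lambda^l(n)=0$. It has a *switch* at $k$ in layer $l$ if $\lambda^l(k)\ne\lambda^l(k+1)$. It is *$G$-admissible* if:

- every switch has $k\le n-G$;
- any two switches, in the same or different layers, are at least $G$ apart;
- switches to a larger index have even $k$, and switches to a smaller index have odd $k$.

**Lemma 4.** *There is an even constant $G$ such that, for every $n$, some choice of $\mu$ allows every $G$-admissible schedule to be realized by a binary word.*

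*Proof.* Choose an integer $C\ge\max\{N,2R^L\}$ such that each of the vectors $\pm N\mathbf e_{(l,a)}$ is the drift of a closed walk at the origin of length at most $C$. The Euler tour and all shortest paths also have length at most $C$.

One step changes any difference of heights by at most one. So a walk of length at most $C$ changes no leader if all gaps initially exceed $C$. Changing one gap at a time by $\pm N$ gives the following fact.

$(*)$ If $o=0$ and all gaps exceed $C$, each gap can be moved into a prescribed interval $[b,b+C)$ with $b>C$. We end at $o=0$, and no leader changes. The time needed is bounded in terms of the initial gaps and the prescribed intervals.

Call a state *calm* if $o=0$ and all gaps lie in $[16C,17C)$. Choose $\mu\in\{16C,16C+1\}$ with $\mu\equiv n+1\pmod 2$. The initial state is then calm.

Suppose that we are in a calm state, and that layer $l$ must switch from $i$ to $j$ at a time $\tau$ sufficiently far ahead. Let $\delta=1$ if $j>i$ and $\delta=0$ otherwise. Admissibility says that $\tau\equiv\mu+\delta\pmod2$. At time $t$ put
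$$\gamma=c^l_i-c^l_j,\qquad \Theta=t+\gamma+\delta .$$
If $j$ is served at every following step, it overtakes $i$ exactly at time $\Theta$. A step increases $\Theta$ by $0$ if it serves $j$, by $2$ if it serves $i$, and by $1$ otherwise. We proceed in three stages.

*Stage 1.* By $(*)$, move $\gamma$ into $[4C,5C)$ and keep the other gaps unchanged. Repeat the Euler tour until $\tau-t\in[9C,10C)$. Now $\Theta\le\tau-4C$.

*Stage 2.* Let $i'$ be an index other than $i$ and $j$ if $R\ge3$, and let $i'=i$ if $R=2$. In at most $C$ steps, walk to a vertex whose first $l$ coordinates are $(0,\dots,0,i-i')$. Read $\nu$ zeros, each of which serves $i'$. In at most $C$ further steps, walk to a vertex whose first $l$ coordinates are $(0,\dots,0,i-j)$.

The first $l$ coordinates evolve independently of the others. The two connecting words can thus be chosen independently of $\nu$, and together they add a fixed amount of at most $4C$ to $\Theta$. If $R\ge3$, some $\nu\ge0$ therefore gives $\Theta=\tau$. If $R=2$, then $c^l_0+c^l_1=\mu+t$, so $\Theta\equiv\mu+\delta\equiv\tau\pmod2$, and the same conclusion holds. Throughout this stage $\gamma\ge2C$.

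*Stage 3.* Read zeros until time $\tau+2C+1$. The offset $p^l$ stays fixed, so $j$ is served throughout and becomes the leader exactly at time $\tau$. Then walk to the origin in at most $C$ steps. During this walk $c^l_j-c^l_i>C$.

Stages 2 and 3 take at most $14C$ steps together. During them, the gaps of the other layers and the differences $c^l_i-c^l_a$ with $a\ne i,j$ stay at least $2C$. So no other leader changes, and all gaps exceed $C$ at the end. By $(*)$ we return to a calm state.

Hence there is a constant $G_0$ such that the switch can be made from any calm state at a time at most $\tau-G_0$, ending in a calm state by time $\tau+G_0$. Take $G=2G_0$ and perform the switches in order. Then append Euler tours and truncate the word to length $n$. ∎

It remains to hit prescribed values in (5) exactly. The *$d$-weight* of a set of integers $k\ge0$ is the sum of $m_d(k)$ over the set. A *pulse* is an integer interval $[a,b]$ with $a,b$ even and $b-a\ge G$. A *pulse system* is a union of pulses at mutual distance at least $2G$. The next lemma uses finite differences, a classical device for sums of polynomial values [4, 13].

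**Lemma 5.** *Fix $0\le d\le L-2$. There is a constant $C_1$ with the following property. For every interval $I\subseteq[0,n-1]$ of length at least $C_1n^{d/(d+1)}$, there is an integer $\beta\ge0$ such that every integer in $[\beta,\beta+2GLn^d]$ is the $d$-weight of a pulse system in $I$.*

*Proof.* Let $P=m_{d+1}$, regarded as a polynomial. Its leading coefficient is $1/(d+1)!$, and the weight of $[a,b]$ is $P(b)-P(a-1)$. Put $Q=G^{d+1}2^{d(d+1)}$.

For each $q\ge0$ we build two pulse systems whose weights differ by $Q2^q$. Write $q=q_0+\dots+q_d$ with $0\le q_0\le\dots\le q_d\le q_0+1$, and put $\eta_i=G\,4^i2^{q_i}$. For an even base point $b$ and $E\subseteq[d]$, let $b_E=b+\sum_{i\in E}\eta_i$. Distinct points $b_E$ are at least $4\eta_0$ apart.

At each $b_E$ place either the short pulse $[b_E,b_E+G]$ or the long pulse $[b_E,b_E+G+\eta_0]$. Any choice gives a pulse system. In the *on* version the pulse is long exactly when $d-|E|$ is even, and in the *off* version exactly when it is odd. The two weights differ by
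$$\sum_{E\subseteq[d]}(-1)^{d-|E|}\big(P(b_E+G+\eta_0)-P(b_E+G)\big)=\eta_0\eta_1\cdots\eta_d=Q2^q ,$$
because the sum is a finite difference of order $d+1$. This block occupies an interval of length $O(2^{q/(d+1)})$.

Next take $Q-1$ optional pulses of length $Q(d+1)!$ whose endpoints are multiples of $Q(d+1)!$. Since $(d+1)!P$ has integer coefficients, each has weight congruent to $P(0)-P(-1)=1$ modulo $Q$. Their total weight $Z$ is at most $C_2n^d$ for a constant $C_2$.

Let $\bar q$ be minimal with $Q(2^{\bar q}-1)\ge(C_2+2GL)n^d$. Place the optional pulses and the blocks $q=0,\dots,\bar q-1$ side by side, at distances at least $2G$. They need length $O(n^{d/(d+1)})$, so they fit in $I$.

Let $\beta_0$ be the total weight of the off versions, and put $\beta=\beta_0+Z$. To obtain the weight $\beta_0+z$ with $Z\le z\le Z+2GLn^d$, include $z\bmod Q$ optional pulses. What remains of $z$ is a multiple of $Q$ in $[0,Q(2^{\bar q}-1)]$. It is obtained by turning on the appropriate blocks. ∎

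**Proof of Theorem 1.** The upper bound follows from (4). By Lemmas 1 and 2, for almost every $\theta$,
$$\operatorname{sep}(y)\ge\operatorname{rank}(\mathbf U\Gamma)=\operatorname{rank}\Gamma\ge\#\{\alpha(u):u\in\{0,1\}^n\}. \tag{7}$$

For $l<L$ write $d=L-1-l$. For each $l<L$ and $j\in[R-1]$, choose an interval $I_{l,j}$ as in Lemma 5, with its integer $\beta_{l,j}$. These intervals can be placed at mutual distance at least $2G$ inside $[0,K]$, where
$$1\le K=O\big(n^{(L-2)/(L-1)}\big).$$
Note that $\beta_{l,j}\le(K+1)n^d$.

Let $\alpha=(\alpha^1,\dots,\alpha^L)$ consist of nonnegative integer vectors with sums $D_1,\dots,D_L$. Call $\alpha$ *interior* if $\alpha^l_j\ge C_3Kn^{d}$ for all $l<L$ and all $j$, where $C_3$ is a large constant. We construct a $G$-admissible schedule for every interior $\alpha$.

Fix $l<L$. We choose $k_1>\dots>k_R$ and set $\lambda^l=j$ on the run $(k_{j+1},k_j]$ for $j\in[R-1]$. Elsewhere $\lambda^l=0$ for now. The permitted values are
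$$k_1,\dots,k_{R-1}\equiv2Gl,\qquad k_R\equiv2Gl-1\pmod{2GL}.$$
Let $k_1$ be the largest permitted value that is at most $n-G$. Given $k_j$, lower $k_{j+1}$ through its permitted values for as long as the $d$-weight of the run stays at most $\alpha^l_j-\beta_{l,j}$.

The runs have total weight at most $D_l-\alpha^l_0$, while $(K+3GL,k_1]$ has weight $D_l-O(Kn^d)$. For large $C_3$ all the $k_j$ therefore exceed $K+3GL$. Also, $\alpha^l_j-\beta_{l,j}\ge(2GL+1)n^d$ for large $C_3$, so every run has length at least $G$.

One further extension of a run would add at most $2GLn^d$ to its weight. So the weight still missing from $\alpha^l_j$ lies in $[\beta_{l,j},\beta_{l,j}+2GLn^d]$. By Lemma 5 it is the weight of a pulse system in $I_{l,j}$, and we set $\lambda^l=j$ on that system. Now (5) gives $\alpha^l_j$ for every $j\ge1$. It also gives $\alpha^l_0$, since the total is $D_l$.

In layer $L$ we have $\alpha^L=\mathbf e_j$ for some $j$. If $j\neq0$, make one switch to $j$ at the largest multiple of $2GL$ that is at most $n-G$.

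The congruences separate the switches of different layers above $K$, and the pulses are separated by construction. All switches have the required parity. By Lemma 4, every interior $\alpha$ equals $\alpha(u)$ for some $u$.

Since $D_l\ge n^{d+1}/(d+1)!$, the number of interior $\alpha$ is
$$R\prod_{l<L}\binom{D_l-R\lceil C_3Kn^{L-1-l}\rceil+R-1}{R-1}=\big(1-O(K/n)\big)B .$$
With (7), this proves the lower bound. The asymptotic formula follows from $D_{L-j}\sim n^j/j!$. ∎

### A.2 Proof of Theorem 2

We first make the upper layers compute a product. This choice of weights, and the isolation of one dominant term by rearrangement below, follow the approach of [10] at depth two.

**Lemma 6.** *Let $L\ge2$. Fix any first layer and any $\phi\in\mathbb R^R$, and put $z_t=\phi^\top\mathbf h^{t,1}$. The remaining parameters can be chosen so that*
$$y=\prod_{t=1}^Tz_t^{\,m_{L-2}(T-t)} .$$

*Proof.* Take $W^l=I$ and $\mathbf h^{0,l}=\mathbf 1$ for $l\ge2$. Take $V^2=\mathbf 1\phi^\top$, $V^l=I$ for $l\ge3$, and $\mathbf w=\mathbf e_0$. By induction, $\mathbf h^{t,l}=\prod_{t'\le t}z_{t'}^{m_{l-2}(t-t')}\,\mathbf 1$ for $l\ge2$. ∎

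**Proof of Theorem 2.** *Part 1.* By (3), $y$ is linear in $V^1f(x^T)$, and $V^1$ has rank at most $r$. So $\mathcal A$ has a Tucker core of size $M\times\dots\times M\times r$, and $\operatorname{rank}[\mathcal A]\le rM^{n-1}$.

If $L\ge3$ and $n\ge2$, then $D_1\ge n(n+1)/2>n$. Fix an integer $q\ge2$ and let $M=qR$. The binomial coefficient in (2) is a polynomial in $R$ of degree $D_1$. For large $R$ the right side of (2) is therefore $M^n$, while $\operatorname{sep}(y)\le M^n/q$.

*Part 2.* Use Lemma 6, and write $z(s)$ for the value of $\phi^\top\mathbf h^{t,1}$ after a word $s$ of length $t$. Keep the rows and columns of $[\mathcal A]$ whose last letter is less than $r$. This gives a square matrix of size $rM^{n-1}$.

Write its column words as $u\sigma$, with $u$ of length $n-1$. Up to a factor depending only on the row $s$, the entries are
$$z(su\sigma)\prod_{t=1}^{n-1}z(su_1\dots u_t)^{m_{L-2}(n-t)} .$$
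All values of $z$ will be positive, so we may drop the row factors. Laplace expansion along the groups of $r$ columns with a common $u$ gives the determinant
$$\sum_\pi\pm\,\Delta_\pi\prod_{t=1}^{n-1}b_t(\pi)^{m_{L-2}(n-t)},\qquad b_t(\pi)=\prod_sz\big(s\,\pi(s)_1\dots\pi(s)_t\big). \tag{8}$$
Here $\pi$ ranges over the $r$-to-one maps from rows to words $u$, and
$$\Delta_\pi=\prod_u\det\big[z(su\sigma)\big]_{s\in\pi^{-1}(u),\ \sigma<r}.$$
Neither $b_t(\pi)$ nor $\Delta_\pi$ depends on $L$. Define $\pi^*$ by $\pi^*(s)_t=M-1-s_t$ for $t<n$. We make its term dominant.

Choose
$$W^1\mathbf 1=\mathbf 1,\quad W^1\mathbf e_1=M\mathbf e_1,\quad \mathbf a_\sigma=\mathbf 1+\varepsilon\sigma\mathbf e_1,\quad\mathbf h^{0,1}=\mathbf 1,\quad\phi^\top\mathbf 1=1,\quad\phi^\top\mathbf e_1=1/\varepsilon .$$
As $\varepsilon\to0$, $z(s)$ tends to $1+\operatorname{val}(s)$, where $\operatorname{val}(s)$ is the number with base-$M$ expansion $s$.

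Let $\pi\ne\pi^*$, and let $t$ be the first position at which they differ for some row. Then $b_{t'}(\pi)=b_{t'}(\pi^*)$ identically for $t'<t$. Among the rows with a given prefix $s_1\dots s_{t-1}$, every letter occurs equally often as $\pi(s)_t$. In the limit, these rows contribute to $b_t(\pi)$ the factors $X_s+\pi(s)_t$, where $X_s>0$ is strictly increasing in $\operatorname{val}(s)$.

For $X<X'$ and $\sigma<\sigma'$,
$$(X+\sigma')(X'+\sigma)-(X+\sigma)(X'+\sigma')=(X'-X)(\sigma'-\sigma)>0 .$$
The product is thus uniquely maximized by the nonincreasing assignment, which is that of $\pi^*$. Hence $b_t(\pi)<b_t(\pi^*)$ in the limit. These finitely many strict inequalities, and the positivity of $z$, hold for small $\varepsilon\neq0$. They therefore hold on a nonempty open set of parameters $(W^1,V^1,\mathbf h^{0,1},\phi)$.

The polynomial $\Delta_{\pi^*}$ is not identically zero. To see this, take $W^1=I$, $\phi=\mathbf h^{0,1}=\mathbf 1$, and positive vectors $\mathbf a_\sigma$ of which the first $r$ are independent. The rows in a fibre of $\pi^*$ differ only in their last letter. Each factor of $\Delta_{\pi^*}$ is then a Gram determinant of $\mathbf a_0,\dots,\mathbf a_{r-1}$ for a positive diagonal inner product.

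Fix a point of the open set with $\Delta_{\pi^*}\ne0$. The exponent $m_{L-2}(k)$ is a polynomial in $L$ of degree $k$. So, as $L\to\infty$, the ratio of every other term of (8) to the term of $\pi^*$ tends to zero. The determinant is thus nonzero for $L\ge L_0(M,R,n)$, and the generic rank is at least $rM^{n-1}$. ∎

### A.3 Proof of Theorem 3

By (3), $y=Y(f(x^1),\dots,f(x^T))$, where
$$Y(\mathbf u_1,\dots,\mathbf u_T)=\big\langle\mathcal C,\ \mathbf v_{m_{L-1}(T-1)}(\mathbf u_1)\circ\dots\circ\mathbf v_{m_{L-1}(0)}(\mathbf u_T)\big\rangle$$
and the entries of the core $\mathcal C$ are polynomials in $\theta$. For a dense encoding, the monomials of any fixed degree in $f(x)$ are linearly independent functions. Hence
$$\operatorname{sep}(y)=\operatorname{rank}[\mathcal C]=\operatorname{sep}(Y).$$
It suffices to bound $\operatorname{sep}(Y)$ from below at one $\theta$.

Use Lemma 6 with $W^1=I$ and $\phi=\mathbf h^{0,1}=\mathbf 1$. Let $V^1$ copy the first $r$ input coordinates and set the other hidden coordinates to zero. Give $\mathbf u_1$ and $\mathbf u_{n+1}$ arbitrary positive vectors $\mathbf b,\mathbf b'\in\mathbb R^r$ as their first $r$ coordinates, and put $\mathbf u_t=\mathbf 1$ for all other $t$.

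Then $z_t=\langle\mathbf b,\mathbf 1\rangle$ for $t\le n$, and $z_t=\langle\mathbf b,\mathbf b'\rangle$ for $t>n$. Since $\sum_{k<n}m_{L-2}(k)=D_1$, this restriction of $Y$ is a positive function of $\mathbf b$ times
$$\langle\mathbf b,\mathbf b'\rangle^{D_1}=\sum_{|\alpha|=D_1}\binom{D_1}{\alpha}\,\mathbf b^\alpha\,\mathbf b'^{\,\alpha}.$$
Monomials are linearly independent on the positive orthant, and the coefficient matrix is diagonal with nonzero diagonal entries. The separation rank of the restriction is therefore $\binom{D_1+r-1}{r-1}$. ∎
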